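# Positive-Negative Pairs: Optimal Generalization at a Fixed Batch Size

Claude

*Autonomous unpublished manuscript*

## Abstract

Positive-Negative Momentum (Xie et al., 2021) combines minibatch gradients with weights of opposite signs, in the hope of improving generalization without changing the batch size. We determine how much any such manipulation can achieve in stochastic convex optimization. Suppose an optimizer receives $T\ge N$ gradients of random batches of size $B\le\sqrt N$, drawn from $N$ training examples. We prove that the minimax excess risk is $N^{-1/2}+(B/(NT))^{1/4}$, up to logarithmic factors. This rate is attained by a positive-negative pair whose weight depends on which examples the two batches contain. Both ingredients are necessary: we also determine the minimax rates of optimizers with nonnegative net weights and of optimizers that ignore the batch indices. At $T=N$ these two classes are limited to $\sqrt{B/N}$, whereas the pair attains $B^{1/4}/\sqrt N$. Reaching the statistically optimal risk takes $\tilde\Theta(NB)$ steps, improving on the previous bound of $O(N^2)$.

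## 1. Introduction

Most optimizers never see the gradient of a single example. They see averages over batches whose size is set by hardware or communication constraints. It is therefore a basic question how well one can generalize from such averages.

**Batch size matters.** Large batches often give worse test performance unless training is prolonged (Keskar et al., 2017; Hoffer et al., 2017). For convex Lipschitz losses, the two extreme cases are understood. Stochastic gradient descent (SGD) on single examples reaches the optimal excess risk $N^{-1/2}$ in $N$ steps (Nemirovski & Yudin, 1983). Every full-batch method needs order $N^2$ steps (Amir et al., 2021a).

For random batches of size $B$, the best guarantee we know of is $N^{-1/2}+\min\{\sqrt{B/N},T^{-1/4}\}$. It comes either from stopping after one pass or from stability (Bassily et al., 2020). Vansover-Hager et al. (2025) showed that $T^{-1/4}$ is tight for multi-pass SGD with a constant learning rate. Their bound concerns that algorithm, and leaves open what a better optimizer could do.

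**Reshaping gradient noise.** Two approaches try to recover the benefit of small batches. The first injects artificial noise. Wu et al. (2020) do this using individual gradients, and Amir et al. (2021a) show that data-independent noise cannot repair full-batch training.

The second approach extrapolates between two batch gradients, as in $(1+\beta)g^{+}-\beta g^{-}$. Mori & Ueda (2020) use two independent batches. Positive-Negative Momentum (PNM) uses two alternating momentum buffers, and Xie et al. (2021) support it by comparing PAC-Bayesian bounds in a local diffusion model. These works do not determine whether a negative weight can improve the rate of learning, or what the best possible manipulation achieves.

*Table 1. Minimax excess risk for $B\le\sqrt N$ and $T\ge N$, up to logarithmic factors. The classes are defined in Section 2.*

| Optimizers | Minimax excess risk | At $T=N$ |
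|---|---|---|
| Blind (see gradients only) | $N^{-1/2}+\min\{\sqrt{B/N},\,T^{-1/4}\}$ | $B^{1/2}/\sqrt N$ |
| Positive (nonnegative net weights) | $N^{-1/2}+(B/(NT))^{1/4}+\sqrt{B/T}$ | $B^{1/2}/\sqrt N$ |
| All | $N^{-1/2}+(B/(NT))^{1/4}$ | $B^{1/4}/\sqrt N$ |

**Contribution.** We prove matching upper and lower bounds for all three rows of Table 1.

- We give a positive-negative method with excess risk $O(N^{-1/2}+(B/(NT))^{1/4})$ for every $B\le N$. It reaches $O(N^{-1/2})$ in $NB$ steps.
- For $B\le\sqrt N$, we prove that no optimizer improves on this rate by more than a logarithmic factor.
- We prove that negative weights are necessary for this rate when $N\le T\ll NB$.
- We prove that an optimizer that sees only gradients needs $\tilde\Omega(N^2)$ steps to reach $O(N^{-1/2})$ as soon as $B\gg\log^2N$. The full-batch barrier thus appears at very small batches, and it applies to Adam and to PNM itself.

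Section 2 defines the model and the method. Sections 3 and 4 analyze convergence and generalization, and Section 5 concludes. All proofs are in Appendix A.

## 2. Methodology

This section describes what the optimizer observes and how a pair of batches can isolate a small group of examples.

**Notation.** Let $\Theta$ be the closed unit ball of $\mathbb R^d$ and $\Pi$ the projection onto it. A *problem* consists of a distribution $\mathcal D$, a loss $f(\theta;z)$ that is convex and $1$-Lipschitz in $\theta\in\mathbb R^d$, and a fixed choice of subgradient $\nabla f(\theta;z)$. Write $F(\theta)=\mathbb E_z f(\theta;z)$ and $F^\star=\min_\Theta F=F(\theta^\star)$. The training set is $S=(z_1,\dots,z_N)\sim\mathcal D^N$, and $F_G$ is the average loss over the indices in $G\subset[N]$.

At step $t=1,\dots,T$, the optimizer chooses $\theta_t\in\Theta$. A batch $A_t$ of $B$ independent uniform indices is then drawn, with $A_t(i)$ denoting the multiplicity of $i$. The optimizer receives $A_t$ and

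$$g_t=\frac1B\sum_{i=1}^N A_t(i)\,\nabla f(\theta_t;z_i).$$

It finally outputs $\theta_{T+1}\in\Theta$. The optimizer may ignore a batch, but it cannot choose one. Throughout, $1\le B\le N\le T$ and $N\ge4$. The symbols $\lesssim$ and $\gtrsim$ hide absolute constants.

**Three classes of optimizers.** In general, $\theta_t$ is any measurable function of a random seed and of $(A_s,g_s)_{s<t}$. We call an optimizer *blind* if it does not use the indices $A_s$. We call it *positive* if

$$\theta_t=-\sum_{s<t}\alpha_{t,s}\,g_s+\xi_t,\qquad \alpha_{t,s}\ge0,$$

where all $\xi_t$ lie in a subspace of dimension at most $T+1$ determined by the seed. The vectors $\xi_t$ account for initialization and injected noise. The weights may depend on everything observed.

The minimax excess risk of a class is

$$\mathcal E=\sup_d\ \inf_{\text{optimizer}}\ \sup_{\text{problem}}\ \mathbb E F(\theta_{T+1})-F^\star .$$

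We write $\mathcal E_{\rm all}$, $\mathcal E_{\rm blind}$ and $\mathcal E_{\rm pos}$ for the three classes.

**Conventional PNM.** SGD, Heavy Ball, Adam and PNM are all blind. PNM moves along $(1+\beta_0)m_t-\beta_0m_{t-1}$, where $\beta_0\ge0$, $m_0=0$, and each $m_t$ is a nonnegative combination of gradients. At a constant learning rate $\eta$ these steps telescope:

$$\theta_{t+1}=\theta_1-\eta\Big(\sum_{s\le t}m_s+\beta_0m_t\Big).$$

So PNM is also positive, as long as its iterates stay in $\Theta$. Its negative coefficient cancels in the parameters.

**Basic idea.** About $N/B$ examples can be reserved at little cost, because a constant fraction of the batches miss all of them. We first train on those batches. The reserved examples are then independent of the result and can be used to correct it.

The difficulty is that a batch contains only about one reserved example, with weight $1/B$. We therefore query the same point twice. The batch with more reserved examples gets a large positive weight, and the other gets a large negative weight. In expectation, only the gradient of the reserved examples remains. The weights have order $B$, but the variance has order $B$ rather than $B^2$, because the common mean cancels within the pair.

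This is a score-function estimator with a leave-one-out baseline (Kool et al., 2019). Linear combinations of aggregates have also been used to extract individual updates in federated learning (Lam et al., 2021). We place the estimator inside the iterative localization scheme of Feldman et al. (2020).

**Algorithms.** Given $M\in[1,N/B]$, set

$$\epsilon=N^{-1/2}+(TM)^{-1/4},\qquad J=\max\{0,\lfloor\log_2M\rfloor-2\}.$$

Fix disjoint sets $G_1,\dots,G_J\subset[N]$ of sizes $n_j=\lfloor N/(2^{j+1}B)\rfloor$. Let $G_0$ contain the remaining $n_0$ indices. Put

$$N_j=\sum_{l\le j}n_l,\quad p_j=\frac{n_j}{N_j},\quad T_j=\Big\lfloor\frac{T}{2^{j+2}}\Big\rfloor,\quad \lambda_0=\epsilon,\quad \lambda_j=\frac{16^j}{\epsilon M}\ \ (j\ge1).$$

> **Algorithm 1 (Reserved Positive-Negative Pairs).** Let $\theta^{(0)}=0$. For each stage $j=0,\dots,J$, start at $x_1=\theta^{(j)}$ and do the following for $t=1,\dots,T_j$.
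>
> 1. Query $x_t$ twice. Let $k^+\ge k^-$ be the numbers of draws from $G_j$ in the two batches, and let $g^+,g^-$ be their gradients.
> 2. If either batch meets $G_{j+1}\cup\dots\cup G_J$, set $\bar g_t=0$. Otherwise set
> $$\bar g_t=(N/N_j)^{2B}\big[(1+\beta)g^+-\beta g^-\big],\qquad \beta=\frac{k^+-k^-}{2p_j}-\frac12 .$$
> 3. Set $x_{t+1}=\Pi\big((1-\tfrac1t)x_t+\tfrac1t(\theta^{(j)}-\bar g_t/\lambda_j)\big)$.
>
> The stage returns $\theta^{(j+1)}=x_{T_j+1}$. The output is $\theta^{(J+1)}$.

> **Algorithm 2 (Reserved SGD).** Run Algorithm 1 with $\beta=-\tfrac12$. In line 3, replace $\lambda_j$ and $\theta^{(j)}$ by
> $$\bar\lambda_j=\frac1{N_j}\sum_{l\le j}n_l\lambda_l,\qquad \bar\theta^{(j)}=\frac{\sum_{l\le j}n_l\lambda_l\,\theta^{(l)}}{\sum_{l\le j}n_l\lambda_l}.$$

Both algorithms use at most $2\sum_jT_j\le T$ gradients and store a constant number of vectors. Algorithm 2 is positive, since $\Pi$ only rescales. With $M=1$ nothing is reserved, and it is also blind.

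## 3. Convergence Analysis

Each stage approximately solves a strongly convex problem. Define

$$\Psi_j(\theta)=F_{G_j}(\theta)+\frac{\lambda_j}2\|\theta-\theta^{(j)}\|^2 .$$

For Algorithm 1, let $\hat\theta_j$ minimize $\Psi_j$ over $\Theta$. For Algorithm 2, let it minimize $\sum_{l\le j}n_l\Psi_l$ over $\Theta$.

**Theorem 1 (Convergence of a stage).** *For $0\le j\le J$, the error $r_j^2=\mathbb E\|\theta^{(j+1)}-\hat\theta_j\|^2$ satisfies*

$$r_j^2\le\frac{512}{p_j\lambda_j^2T_j}\ \text{ for Algorithm 1},\qquad r_j^2\le\frac{16}{p_j^2\lambda_j^2T_j}\ \text{ for Algorithm 2}.$$

Since $p_1$ has order $1/B$, the pair saves a factor $B$ in the steps needed to use the reserved examples. The next section shows that no positive optimizer can make up for this.

## 4. Generalization Analysis

### 4.1 The upper bound analysis

The starting point of stage $j$ is independent of the examples in $G_j$. The stability of strongly convex minimization therefore applies afresh at each stage, although the other examples have been reused many times.

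**Theorem 2 (The generalization guarantees).** *For all $B\le N\le T$,*

$$
\begin{aligned}
\mathcal E_{\rm all}&\lesssim N^{-1/2}+\Big(\frac{B}{NT}\Big)^{1/4},\\
\mathcal E_{\rm pos}&\lesssim N^{-1/2}+\Big(\frac{B}{NT}\Big)^{1/4}+\sqrt{\frac BT},\\
\mathcal E_{\rm blind}&\lesssim N^{-1/2}+\min\Big\{\sqrt{\frac BN},\,T^{-1/4}\Big\}.
\end{aligned}
$$

*Algorithm 1 with $M=N/B$ attains the first bound. Algorithm 2 with $M=\max\{1,\min\{N/B,T/B^2\}\}$ attains the second.*

The third bound follows from known arguments (Bassily et al., 2020; Koren et al., 2022). We include a short proof in our model.

### 4.2 The lower bound analysis

**Theorem 3 (The limits of manipulating batch gradients).** *For all $B\le N\le T$, the following hold.*

*(a) For arbitrary optimizers,*

$$\mathcal E_{\rm all}\gtrsim N^{-1/2}+\frac1{\sqrt{\log T}}\min\Big\{\Big(\frac B{NT}\Big)^{1/4},\,T^{-1/3}\Big\}.$$

*(b) If $B\le\sqrt N$, then*

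$$\mathcal E_{\rm pos}\gtrsim\sqrt{\frac{B}{T\log T}}.$$

*(c) For blind optimizers,*

$$\mathcal E_{\rm blind}\gtrsim\frac1{\log T}\min\Big\{\sqrt{\frac BN},\,T^{-1/4}\Big\}.$$

These bounds give Table 1. Suppose $B\le\sqrt N$. If $T\le NB$, then $T\le(N/B)^3$, so the minimum in (a) equals $(B/(NT))^{1/4}$. If $T\ge NB$, that quantity is at most $N^{-1/2}$. Part (a) also applies to both subclasses.

**Where does the barrier come from?** As in Amir et al. (2021a), the useful direction always arrives together with directions that cost nothing on the training set but are costly on the population. The loss selects these directions by reading a record of the training set from the iterate, an idea also used by Amir et al. (2021b), Livni (2024) and Vansover-Hager et al. (2025).

With minibatches, an optimizer can try to erase this record by discarding batches or by cancelling examples between batches. Our loss therefore forces it to write many separate records. A rank bound for random batches shows that it cannot keep more than about $N/B$ examples out of all of them. Each example kept out reveals only a small part of the costly directions. A blind optimizer cannot keep any example out, because it cannot recognize the same example in two records.

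**When is the negative weight needed?** For $B\le\sqrt N$ and $N\le T\le NB$, the best positive optimizer loses a factor $(NB/T)^{1/4}$, up to logarithms. This covers runs of $B$ to $B^2$ epochs. For longer runs, Algorithm 2 is already optimal.

**Is stronger noise enough?** Choose a fixed $\beta$ with $(1+\beta)^2+\beta^2=B$. The resulting combination of two independent batch gradients has exactly the mean and covariance of a single-example gradient. An optimizer built on it is still blind, so part (c) applies. In this model, the gain requires weights that are correlated with the contents of the batches.

## 5. Conclusion

We determined, up to logarithmic factors, how well one can generalize from $T\ge N$ random batches of size $B\le\sqrt N$. At $T=N$, a positive-negative pair gives batch size $B$ the minimax risk that blind optimizers obtain with batch size $\sqrt B$. No manipulation does substantially better.

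The results concern convex Lipschitz losses, independent batches and access to gradients without loss values. The hard problems are nonsmooth and their dimension is at least exponential, so we make no claim about deep networks. For $B>\sqrt N$, our bounds for arbitrary optimizers leave a gap when $(N/B)^3\ll T\ll NB$.

## A. Proofs

### A.1 Proof of Theorem 1

In this subsection we condition on $S$ and on the earlier stages.

**Lemma 1.** *In stage $j$ of Algorithm 1, conditionally on the past, $\mathbb E\bar g_t=\nabla F_{G_j}(x_t)$ and $\mathbb E\|\bar g_t\|^2\le128/p_j$.*

*Proof.* At most $N/(2B)$ indices are reserved. The pair is therefore accepted with probability $(N_j/N)^{2B}\ge(1-\frac1{2B})^{2B}\ge\frac14$. Condition on acceptance, so that the $2B$ indices are independent and uniform on $G_0\cup\dots\cup G_j$.

Write $p=p_j$. Let $g,g'$ be the two gradients in the order received, and let $\Delta$ be the difference of their numbers of draws from $G_j$. The bracket in line 2 equals

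$$\frac{g+g'}2+\frac{\Delta}{2p}(g-g').$$

The variable $\Delta$ is a sum of $B$ independent symmetric variables in $\{0,\pm1\}$. Hence $\mathbb E\Delta^2=2Bp(1-p)$ and $\mathbb E\Delta^4\le2Bp+12B^2p^2$.

Let $\mu$ and $\mu'$ be the mean gradients over $G_j$ and over the earlier groups, with $\mu'=0$ if $j=0$. Given which draws fall in $G_j$, the vector $g-g'$ has mean $\frac\Delta B(\mu-\mu')$ and total variance at most $2/B$. The bracket therefore has mean

$$p\mu+(1-p)\mu'+\frac{\mathbb E\Delta^2}{2pB}(\mu-\mu')=\mu .$$

Moreover,

$$\mathbb E\Big\|\frac\Delta{2p}(g-g')\Big\|^2\le\frac1{4p^2}\Big(\frac{4\,\mathbb E\Delta^4}{B^2}+\frac{2\,\mathbb E\Delta^2}B\Big)\le\frac2{Bp}+12+\frac1p\le\frac{15}p .$$

So the bracket has second moment at most $2+30/p\le32/p$. Dividing by the acceptance probability and removing the conditioning preserves the mean, and multiplies the second moment by at most $4$. ∎

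The next lemma is a version of the standard bound for strongly convex SGD (Rakhlin et al., 2012).

**Lemma 2.** *Let $\phi$ be convex and $1$-Lipschitz, and let $\hat x$ minimize $\phi+\frac\lambda2\|\cdot-\,x_0\|^2$ over $\Theta$. Suppose*

$$x_{t+1}=\Pi\big((1-\tfrac1t)x_t+\tfrac1t(x_0-\bar g_t/\lambda)\big),$$

*where $\bar g_t$ has conditional mean in $\partial\phi(x_t)$ and second moment at most $V$, with $V\ge1$. Then $\mathbb E\|x_{t+1}-\hat x\|^2\le4V/(\lambda^2t)$.*

*Proof.* By optimality, some $\hat g\in\partial\phi(\hat x)$ satisfies $\hat x=\Pi((1-\frac1t)\hat x+\frac1t(x_0-\hat g/\lambda))$ for all $t$. Since $\Pi$ is nonexpansive,

$$t^2\|x_{t+1}-\hat x\|^2\le\|(t-1)(x_t-\hat x)-(\bar g_t-\hat g)/\lambda\|^2 .$$

The cross term has nonpositive expectation, by monotonicity of $\partial\phi$. Thus

$$t^2\,\mathbb E\|x_{t+1}-\hat x\|^2\le(t-1)^2\,\mathbb E\|x_t-\hat x\|^2+4V/\lambda^2 .$$

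Summing over $t$ proves the claim. ∎

*Proof of Theorem 1.* For Algorithm 1, combine the two lemmas with $\phi=F_{G_j}$.

For Algorithm 2, $\bar g_t$ is an unbiased subgradient of $\phi=F_{G_0\cup\dots\cup G_j}$ with second moment at most $4$. The function $N_j^{-1}\sum_{l\le j}n_l\Psi_l$ equals $\phi+\frac{\bar\lambda_j}2\|\cdot-\,\bar\theta^{(j)}\|^2$ up to a constant. Apply Lemma 2 and use $\bar\lambda_j\ge p_j\lambda_j$. ∎

### A.2 Proof of Theorem 2

**Lemma 3** (Bousquet & Elisseeff, 2002; Shalev-Shwartz et al., 2010). *Let $R$ be a $\lambda$-strongly convex function that is independent of $(z_i)_{i\in G}$, and let $\hat\theta$ minimize $F_G+R$ over $\Theta$. Then $\mathbb E[F(\hat\theta)-F_G(\hat\theta)]\le2/(\lambda|G|)$.*

*Proof.* Replace one example by an independent copy and call the new minimizer $\hat\theta'$. Adding the two strong convexity inequalities gives $\lambda\|\hat\theta-\hat\theta'\|^2\le\frac2{|G|}\|\hat\theta-\hat\theta'\|$. By exchangeability and the Lipschitz condition, the expected gap is at most the average of $\mathbb E\|\hat\theta-\hat\theta'\|$ over the replaced index. ∎

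*Proof of Theorem 2.* Put $\hat\theta_{-1}=\theta^\star$ and $r_{-1}=\|\theta^\star\|\le1$. Both algorithms satisfy $\Psi_j(\hat\theta_j)\le\Psi_j(\hat\theta_{j-1})$. For Algorithm 2, this holds because $\hat\theta_j$ minimizes $\sum_{l\le j}n_l\Psi_l$ while $\hat\theta_{j-1}$ minimizes $\sum_{l<j}n_l\Psi_l$.

Earlier stages discard every batch that meets $G_j$. So $\theta^{(j)}$, $\hat\theta_{j-1}$ and $\Psi_0,\dots,\Psi_{j-1}$ are independent of $(z_i)_{i\in G_j}$. Lemma 3 with $G=G_j$ and $\lambda=\lambda_j$ gives

$$\mathbb EF(\hat\theta_j)\le\mathbb EF(\hat\theta_{j-1})+\frac{\lambda_j}2r_{j-1}^2+\frac2{\lambda_jn_j}.$$

Summing over the stages,

$$\mathbb EF(\theta^{(J+1)})-F^\star\le r_J+\sum_{j=0}^J\Big(\frac{\lambda_j}2r_{j-1}^2+\frac2{\lambda_jn_j}\Big).\tag{1}$$

We have $n_0\ge N/2$ and $T_j\ge T/2^{j+3}$. For $j\ge1$, we also have $n_j\ge M/2^{j+2}$ and $p_j\ge1/(2^{j+2}B)$. Theorem 1 gives $r_0^2\lesssim1/(\epsilon^2T)\le\epsilon^2M$. For $j\ge1$ it gives

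$$r_j^2\lesssim\epsilon^2M\,\frac{MB}T\,64^{-j}\quad\text{(Algorithm 1)},\qquad r_j^2\lesssim\epsilon^2M\,\frac{MB^2}T\,32^{-j}\quad\text{(Algorithm 2)}.$$

With the stated choices of $M$, each fraction is at most $1$ whenever $J\ge1$. Hence $r_j^2\lesssim\epsilon^2M\,32^{-j}$ for all $j\ge0$.

The term $j=0$ in (1) is at most $\epsilon/2+4/(\epsilon N)\lesssim\epsilon$. Each term with $j\ge1$ is $O(\epsilon2^{-j})$. Finally, $r_J\lesssim\epsilon$ because $2^J\ge M/8$. The excess risk is thus $O(\epsilon)$, which proves the first two bounds. Taking $M=1$ gives a blind optimizer with excess risk $O(N^{-1/2}+T^{-1/4})$.

It remains to attain $O(\sqrt{B/N})$ blindly. This is trivial if $B>N/2$. Otherwise, run projected SGD from $0$ for $T'=\lfloor N/(2B)\rfloor$ steps with learning rate $1/\sqrt{T'}$. Its averaged iterate $\bar x$ satisfies the standard bound $\mathbb EF_{[N]}(\bar x)\le F^\star+1/\sqrt{T'}$.

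Condition on the batches and let $G$ be the set of drawn indices, so that $|G|\le N/2$. The examples outside $G$ are independent of $\bar x$. Lemma 3 with $R=\|\cdot\|^2/\sqrt{|G|}$ gives $\mathbb E\min_\Theta F_G\ge F^\star-2/\sqrt{|G|}$. Therefore

$$\mathbb EF_{[N]}(\bar x)-F^\star\ge\tfrac12\big(\mathbb EF(\bar x)-F^\star\big)-2/\sqrt N ,$$

and the third bound follows. ∎

### A.3 Proof of Theorem 3

Every learner with $N$ examples has worst-case excess risk $\gtrsim N^{-1/2}$, already for linear losses in one dimension (Nemirovski & Yudin, 1983). This gives the first term of (a), and proves the whole theorem for bounded $N$. We may thus assume that $N$ exceeds a large absolute constant.

**Cancellation between batches.** Call a set of steps $I\subset[T]$ *dependent on* $H\subset[N]$ if the vectors $(A_t(i))_{i\in H}$, $t\in I$, are linearly dependent. This property passes to subsets of $H$.

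**Lemma 4.** *Each of the following holds with probability at least $0.99$.*

*(i) Fix $q\ge N/B$ and $h=\lceil100q\log T\rceil$. There is no $H$ with $|H|\ge h$ on which $h$ disjoint sets, each of size at most $q$, are dependent.*

*(ii) Suppose $B\ge200\log T$. Every $H$ on which a set of size at most $N/(200\log T)$ is dependent satisfies $N-|H|\ge B/(100\log T)$.*

*Proof.* Let $p=B/N$. Fix $H$ of size $n$ with $np\ge100\log T$, and fix $I$ of size $r\le n/(100\log T)$. We bound the probability that $I$ is a minimal dependent set.

Replace the entries $A_t(i)$, $t\in I$, by independent Poisson variables of mean $p$. The original law is recovered by conditioning each batch to have size $B$, an event of probability at least $1/(e\sqrt B)$. The replacement thus costs a factor of at most $(e\sqrt B)^r$.

If $I$ is minimal, the kernel of the $n\times r$ matrix is spanned by a vector $\alpha$ with no zero entry. Some $r-1$ rows determine this kernel. Choose these rows and condition on them. Every other row must then be orthogonal to $\alpha$.

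In such a row, condition on all but $r'=\min\{r,\lfloor1/p\rfloor\}$ entries. If the conditioned entries contribute a nonzero amount to the inner product, orthogonality fails when the remaining entries sum to $0$. Otherwise it fails when they sum to $1$. Their sum is Poisson with mean $r'p\in[\min\{rp,\frac12\},1]$. So orthogonality fails with probability at least $\frac16\min\{rp,1\}$, independently in at least $n/2$ rows.

Sum over the chosen rows, over $I$ and over $r$. Since $n\min\{rp,1\}\ge100r\log T$, we obtain

$$\sum_I\mathbb P(I\text{ is minimal dependent on }H)\le\sum_rT^{3r}e^{-n\min\{rp,1\}/12}\le e^{-np/24}.\tag{2}$$

For (i), we may assume $h\le N$ and take $n=h$. Every dependent set contains a minimal one, and disjoint sets involve independent batches. By (2), the failure probability is at most $N^h(e^{-hp/24})^h\le(NT^{-4})^h$.

For (ii), take $n=N-\lfloor B/(100\log T)\rfloor\ge N/2$. There are at most $e^{B/100}$ sets $H$ of this size. The failure probability is at most $e^{B/100-B/48}\le T^{-2}$. ∎

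**The hard problem.** The construction has integer parameters $K,m\ge1$ and positive parameters $\rho,\epsilon$, unrelated to those of Section 2. They will be chosen separately for (a), (b) and (c), always with

$$\rho\le T^{-1/2},\qquad \epsilon\sqrt K\le1/20.\tag{3}$$

Let $\mathcal D$ be uniform on a finite set $Z$ with $|Z|\ge100KN^2$. Split $Z$ into $m$ types of equal size, and write $j(z)\in[m]$ for the type of $z$. The training examples are distinct with probability at least $0.99$. We condition on such a training set.

Take orthonormal vectors $u_0,\dots,u_K$ and $v_{k,z}$, for $k\in[K]$ and $z\in Z$. A *pattern* is a vector $s=\sum s_{k,z}v_{k,z}$ with coefficients in $\{0,\pm1\}$, at most $N$ of which are nonzero for each $k$. A *label* $a$ consists of a pattern $s_a$ and a copy number in $[T+1]$.

Let $Z_a$ be the set of $z$ that occur in $s_a$, so that $|Z_a|\le|Z|/100$. The training indices missed by $a$ at level $k$, and at all levels, are

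$$H_{a,k}=\{i:(s_a)_{k,z_i}=0\},\qquad H_a=\bigcap_kH_{a,k}=\{i:z_i\notin Z_a\}.$$

Add further orthonormal vectors $e_{a,j}$ for all labels $a$ and types $j$, and put $e_a=m^{-1/2}\sum_je_{a,j}$. Let $\mathbb R^D$ be the space spanned by all these vectors.

Draw $b_1,\dots,b_K$ independently and uniformly from $[\epsilon/20,\epsilon/10]$. With $v_{0,z}=0$, define

$$
\begin{aligned}
L_0(x)&=\max_a\langle x,\kappa s_a-e_a\rangle,\qquad L_k(x)=b_k-\langle x,u_k\rangle\quad(k\ge1),\\
P(x;z)&=\rho\max_{\mathcal A}\sum_{a\in\mathcal A}\big(\langle x,e_{a,j(z)}\rangle-\zeta\big),\\
f(x;z)&=-\epsilon\langle x,u_0\rangle+\max_{0\le k\le K}\big\{L_k(x)-\delta\langle x,v_{k,z}\rangle\big\}+P(x;z).
\end{aligned}
$$

In the penalty $P$, the maximum is over sets $\mathcal A$ of at most $T$ labels with $z\notin Z_a$, including the empty set. Subgradients are taken from a maximizing piece. Ties in $P$ are resolved in favor of a smallest set, ties in $L_0$ by a uniformly random order on the labels, and other ties by any fixed rule.

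The constants $\delta,\kappa,\zeta>0$ depend only on $N,B,T$. First choose $\delta\le1$ small enough for Lemma 5 below. There are finitely many matrices $X$ with at most $N$ rows, at most $T$ columns, entries in $\{0,\dots,B\}$ and independent columns. So some $\gamma>0$ satisfies $\|X\alpha\|_\infty\ge\gamma\|\alpha\|_1$ for all of them and all $\alpha$. Put $\tau=\delta\gamma\epsilon/(80B)$ and $\Omega=3\sqrt T+2/\epsilon$, and require

$$\kappa\Omega\le\frac\tau2,\qquad\kappa\sqrt{KN}\le\frac\epsilon{100},\qquad\zeta<\frac{\kappa\tau}8,\qquad\zeta\le\frac{\epsilon}{100T}.$$

The function $f$ is convex and $4$-Lipschitz. Following Woodworth & Srebro (2016), we give the optimizer the loss $\frac14f(U^\top\theta;z)$, where $U:\mathbb R^D\to\mathbb R^d$ is a uniformly random isometry and $d$ is large. We omit the factor $\frac14$ below.

It suffices to show that the excess risk is at least $\epsilon/2$ with probability at least $0.9$. Excess risk is nonnegative, so averaging then yields a fixed problem with expected excess risk $\gtrsim\epsilon$.

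**What the optimizer can reach.** Write $x_t=U^\top\theta_t$ and $g_t=-Uw_t$. In the *ideal run*, all examples at step $t$ use the same piece $k_t=\arg\max_kL_k(x_t)$ of the middle term of $f$. Then

$$w_t=\epsilon u_0-\nabla P_t+\begin{cases}u_k+\frac\delta B\sum_iA_t(i)v_{k,z_i}&\text{if }k_t=k\ge1,\\[2pt] e_a-\kappa s_a&\text{if }k_t=0\text{ and label }a\text{ is selected},\end{cases}\tag{4}$$

where $\nabla P_t$ is the batch gradient of the penalty. We say that step $t$ *shows* level $k$ or label $a$, respectively.

**Lemma 5.** *For small $\delta$, the true and ideal runs coincide with probability at least $0.99$.*

*Proof.* Fix all randomness except $b$. In the ideal run, $x_t$ is determined by $k_1,\dots,k_{t-1}$. All queries therefore lie in a set of at most $(K+1)^T$ points that does not depend on $b$.

At each such point and for each $k\ne k'$, we have $|L_k-L_{k'}|\le2\delta$ with probability at most $80\delta/\epsilon$. For small $\delta$, a union bound excludes all these events with probability at least $0.99$. The terms $\delta\langle x,v_{k,z}\rangle$ then never change the maximizer. ∎

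**Lemma 6.** *Consider the ideal run, with or without the penalty. For large $d$, with probability at least $0.99$, every $t\le T+1$ admits a vector*

$$y_t=\sum_{t'<t}\alpha_{t,t'}w_{t'}\quad\text{with}\quad\|x_t-y_t\|\le\zeta\quad\text{and}\quad\|y_t\|\le2 .$$

*For a positive optimizer, the coefficients can be taken nonnegative.*

*Proof.* Fix all randomness except $U$. Let $W_t$ be the span of the earlier queries and gradients. Let $\nu_t$ be the normalized component of $\theta_t$ orthogonal to $W_t$, or zero if that component vanishes.

Given $(x_{t'},g_{t'})_{t'<t}$, the law of $U$ is invariant under orthogonal maps that fix $W_t$ pointwise. This follows by induction. The statistic $x_t$ is invariant under the subgroup that also fixes $\theta_t$. Given $x_t$, the vector $w_t$ is fixed and $g_t=-Uw_t$ is equivariant. Conditioning on $g_t$ therefore preserves invariance under its stabilizer.

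Consequently, $\mathbb E\|U^\top\nu_t\|^2\le D/(d-2T)$. The nonzero $\nu_t$ are orthonormal. Let $\Xi$ be their span. By induction, $\theta_t=Uy_t+\xi_t$ with $y_t$ of the stated form and $\xi_t\in\Xi$. For a positive optimizer, use instead the representation and the subspace $\Xi$ from its definition. That subspace is independent of $U$.

In both cases, the restriction of $U^\top$ to $\Xi$ has expected squared Frobenius norm at most $(T+1)D/(d-2T)$. For large $d$, its operator norm is at most $\zeta/2$ with probability at least $0.99$. Then

$$(1-\zeta/2)\|\xi_t\|\le\|(I-UU^\top)\xi_t\|=\|(I-UU^\top)\theta_t\|\le1 .$$

So $\|\xi_t\|\le2$ and $\|x_t-y_t\|=\|U^\top\xi_t\|\le\zeta$. ∎

We now work in the ideal run, on the event of Lemma 6. By induction on $t$, a label not shown before step $t$ has $\langle y_t,e_{a,j}\rangle=0$ for all $j$. It then has $\langle x_t,e_{a,j}\rangle\le\zeta$ and does not enter $\nabla P_t$. Every label satisfies

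$$0\le\langle\nabla P_t,e_{a,j}\rangle\le\frac\rho B\sum_{i\in H_a:\ j(z_i)=j}A_t(i).\tag{5}$$

For a fixed $t$, write $x,y,\alpha_{t'}$ for $x_t,y_t,\alpha_{t,t'}$. Let $I_k$ be the set of earlier steps that showed level $k$. Let $\omega_a$ be the sum of $\alpha_{t'}$ over the earlier steps that showed label $a$, and let $\sigma=\sum_{t'<t}\alpha_{t'}$. From (4) and $\|y\|\le2$,

$$\langle y,u_0\rangle=\epsilon\sigma,\qquad\langle y,u_k\rangle=\sum_{t'\in I_k}\alpha_{t'},\qquad\sum_a\omega_a\ge\sigma-2\sqrt K.\tag{6}$$

The next lemma says that a new label can miss a set of examples only if they can be cancelled from the batches.

**Lemma 7.** *Suppose step $t$ shows label $a$ for the first time, and $\sum_{a'}|\omega_{a'}|\le\Omega$. Then $I_k$ is dependent on $H_{a,k}$ for every $k\in[K]$.*

*Proof.* Since $a$ is new, $L_k(x)\le L_0(x)\le\kappa\sqrt{KN}+\zeta$. Hence $\sum_{t'\in I_k}\alpha_{t'}=\langle y,u_k\rangle\ge\epsilon/40$.

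Suppose $I_k$ is not dependent on $H_{a,k}$. By the choice of $\gamma$, some $i\in H_{a,k}$ has $|\sum_{t'\in I_k}\alpha_{t'}A_{t'}(i)|\ge\gamma\epsilon/40$. Steps that showed labels change any coordinate $\langle y,v_{k,z}\rangle$ by at most $\kappa\Omega\le\tau/2$. Therefore $|\langle y,v_{k,z_i}\rangle|\ge\tau$, while $|\langle y,v_{k,z}\rangle|\le\tau/2$ for every $z$ outside the training set.

Add $\pm v_{k,z_i}$ to $s_a$, with the sign of $\langle y,v_{k,z_i}\rangle$. If level $k$ already had $N$ nonzero entries, one of them lies outside the training set, and we delete it. The result is a pattern $s'$ with $\langle y,s'-s_a\rangle\ge\tau/2$.

Some label $a'$ with pattern $s'$ has not been shown. Since $y$ is orthogonal to $e_a$ and $e_{a'}$,

$$\langle x,\kappa s'-e_{a'}\rangle-\langle x,\kappa s_a-e_a\rangle\ge\kappa\tau/2-4\zeta>0 .$$

This contradicts the selection of $a$. ∎

**Reduction to the penalty.** At the point $u_0$, the population risk is at most $-0.9\epsilon$. At the output $x=x_{T+1}$, some label with the zero pattern has not been shown, so $L_0(x)\ge-\zeta$. By (6), the population risk of the output is at least $-\epsilon^2\sigma+\mathbb E_zP(x;z)-2\zeta$. It therefore suffices to prove

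$$\mathbb E_zP(x;z)\ge\epsilon^2(\sigma-4\sqrt K)-2T\zeta.\tag{7}$$

Indeed, (3) and (7) make the risk at least $-\epsilon/4$, so the excess risk exceeds $\epsilon/2$. Each case below uses at most five events, each failing with probability at most $0.01$. We write $c>0$ for a small absolute constant.

*Proof of Theorem 3(a).* Take

$$q=\max\{N/B,T^{1/3}\},\quad h=\lceil100q\log T\rceil,\quad K=h+\lceil T/q\rceil,\quad m=2h,$$

$$\rho=T^{-1/2},\qquad\epsilon=c\,(Tq)^{-1/4}/\sqrt{\log T}.$$

Since $T^{1/3}\le q\le T$, we have $K\lesssim\sqrt{Tq}\,\log T$. For small $c$, condition (3) holds and $\epsilon^2\le\rho/(3\sqrt m)$.

On the event of Lemma 4(i), we show by induction that every shown label has $|H_a|<h$. Call a type $j$ *free* for $a$ if no index in $H_a$ has type $j$. By (4) and (5),

$$\langle y,e_{a,j}\rangle=\omega_a/\sqrt m\qquad\text{for every type }j\text{ free for }a.\tag{8}$$

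By the induction hypothesis, every earlier label has at least $m/2$ free types. Thus $\frac12\sum_a\omega_a^2\le\|y\|^2\le4$, which gives $\sum_a|\omega_a|\le3\sqrt T\le\Omega$.

If a new label $a$ is shown, Lemma 7 makes the disjoint sets $I_1,\dots,I_K$ dependent on $H_a$. At most $T/q$ of them have more than $q$ elements, so at least $h$ have at most $q$ elements. Lemma 4(i) gives $|H_a|<h$, completing the induction.

At the output, bound $P(x;z)$ from below using the shown labels for which $\omega_a>0$, $z\notin Z_a$ and $j(z)$ is free. A label with $\omega_a>0$ is included with probability at least $\frac12-\frac1{100}\ge\frac13$ over $z$. By (8) and (6),

$$\mathbb E_zP(x;z)\ge\frac\rho{3\sqrt m}\sum_a\max\{\omega_a,0\}-2T\zeta\ge\epsilon^2(\sigma-2\sqrt K)-2T\zeta.\tag{9}$$

This proves (7). Finally, $(Tq)^{-1/4}$ is the minimum in (a). ∎

*Proof of Theorem 3(b).* Take $q=N/B$, and define $h$ and $K$ from $q$ as in (a). Let

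$$m=1,\qquad\epsilon=c\sqrt{B/(T\log T)},\qquad\rho=4\epsilon^2 .$$

Since $B^2\le N\le T$, we have $K\lesssim(T/B)\log T$, and (3) holds for small $c$.

The coefficients are now nonnegative, so (6) gives $\sum_a|\omega_a|\le\sigma\le2/\epsilon\le\Omega$. As in (a), Lemmas 7 and 4(i) imply $|H_a|<h$ for every shown label.

The batch $A_t$ is independent of the labels shown before step $t$. For such a label with $|H_a|<h$, the number of draws in $H_a$ is binomial with mean at most $100\log T$. By Chernoff's bound, it exceeds $600\log T$ with probability at most $2^{-600\log T}$. A union bound over at most $T^2$ pairs of a step and a label excludes this with probability at least $0.99$. Then (5) gives, for every $t$ and small $c$,

$$\sum_a\langle\nabla P_t,e_a\rangle\le\frac{600\,\rho\,T\log T}B\le\frac12 .$$

Using nonnegativity again, the output satisfies

$$\sum_a\langle y,e_a\rangle\ge\sum_a\omega_a-\frac\sigma2\ge\frac\sigma2-2\sqrt K .$$

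Bound $P(x;z)$ from below using the shown labels with $\langle y,e_a\rangle>0$ and $z\notin Z_a$. The latter condition has probability at least $\frac12$ for each label, so

$$\mathbb E_zP(x;z)\ge\frac\rho2\Big(\frac\sigma2-2\sqrt K\Big)-2T\zeta .$$

This is (7). ∎

*Proof of Theorem 3(c).* If $B<200\log T$ or $T>N^2$, the claim follows from the bound $N^{-1/2}$. Otherwise take $m=1$, $\rho=T^{-1/2}$ and

$$K=\Big\lceil\frac{200\,T\log T}N\Big\rceil+\Big\lceil\frac{400\,N\log^2T}B\Big\rceil,\qquad\epsilon=\frac c{\log T}\min\Big\{\sqrt{\frac BN},\,T^{-1/4}\Big\}.$$

Since $T/N\le\sqrt T$, for small $c$ condition (3) holds and $\epsilon^2\le\rho/3$.

Consider first the ideal run with the penalty removed. Lemma 7 holds there with the same proof. We have $\langle y,e_a\rangle=\omega_a$, so $\sum_a|\omega_a|\le2\sqrt T\le\Omega$. At any time, at least $400(N/B)\log^2T$ of the sets $I_k$ have size at most $N/(200\log T)$. By Lemmas 7 and 4(ii), every shown label satisfies

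$$\sum_{k=1}^K\big(N-|H_{a,k}|\big)\ge4N\log T.\tag{10}$$

We next show that the optimizer cannot align the sets $H_{a,k}$ across levels. This argument concerns the run without the penalty, and conditions only on $S$, $b$ and the seed.

Fix permutations $\pi_1,\dots,\pi_K$ of $[N]$, and let $\pi_0$ be the identity. Let $Q$ be the permutation of the basis of $\mathbb R^D$ that sends $v_{k,z_i}$ to $v_{k,z_{\pi_k(i)}}$, permutes the labels and their vectors $e_a$ accordingly, and fixes the other basis vectors. Make three replacements:

- Replace $U$ by $UQ^{-1}$.
- Replace the order on the labels by its image under $Q$.
- Replace each batch $A_t$ by its image under $\pi_{k_t}$.

These replacements preserve the joint law, because $k_t$ is determined before $A_t$ is drawn. By induction they turn $x_t$ into $Qx_t$ and $w_t$ into $Qw_t$, and leave $k_t$ and $g_t$ unchanged. Here we use that a blind optimizer makes the same queries after the same gradients.

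It follows that, on the event that step $t$ shows some label $a$, the law of $(H_{a,k})_{k\in[K]}$ is invariant under separate permutations of its $K$ sets. Given their sizes, these sets are independent and uniform. For sizes that satisfy (10), a given index belongs to all of them with probability $\prod_k(|H_{a,k}|/N)\le T^{-4}$.

A union bound over indices and steps shows that, except with probability $T^{-2}$, every shown label that satisfies (10) has $H_a=\varnothing$. On the events of Lemmas 4(ii) and 6, this covers all shown labels.

The penalty then has zero gradient on every training example at every query. Restoring it therefore leaves the ideal run unchanged. The single type is free for every shown label, so (8) and (9) hold with $m=1$. This proves (7). ∎
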